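# Approximability of the Degree-Constrained Minimum Radius Spanning Hierarchy Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a connected $n$-vertex graph with edge lengths and a fixed integer $B\ge3$, a degree-constrained spanning hierarchy is a tree of maximum degree at most $B$, mapped homomorphically into the graph so that every vertex is covered. Such hierarchies have been optimized for total cost. We ask how early one can reach every vertex from a given source, that is, we minimize its radius.

For unit lengths, we give a quasi-polynomial algorithm with additive error $2\log_{B-1}\log n+O(1)$. The constant 2 is optimal for quasi-polynomial algorithms, unless NP has randomized quasi-polynomial algorithms. Unit lengths also admit a polynomial-time approximation scheme.

For arbitrary lengths, we give a quasi-polynomial approximation scheme and a polynomial 3-approximation. Unless FPT = W[1], no polynomial algorithm achieves a constant ratio below $5/3$.

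*Keywords:* Spanning Hierarchy, Degree Constraint, Broadcast Delay, Approximation Scheme, Hardness of Approximation.

## 1. Introduction

A switch in an optical network can split a signal into only a limited number of copies. When the limit applies to each passage of the signal, a broadcast route may return to a switch and be split again. Such a route is a *hierarchy*. Merabet, Molnár and Durand [1] compute hierarchies of minimum cost and observe that they can be much cheaper than spanning trees with the same degree bound.

Revisiting vertices has a second effect. A signal that goes back and forth on one link can be split at every step, so the number of its copies grows exponentially. A hierarchy can therefore exchange time for branching capacity, which a spanning tree cannot do. This suggests a question: **how early can a degree-constrained hierarchy reach every vertex, and how closely can an algorithm approach this time?**

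We fix $B\ge3$ and put $k=B-1$. For unit lengths, we determine the best additive error achievable in quasi-polynomial time, including its leading constant.

- An error of $2\log_k\log n+O(1)$ is achievable in time $n^{O(\log n)}$ (Theorem 5.3).
- An error of $(2-\varepsilon)\log_k\log n$ is not achievable in quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms (Theorem 6.4).
- In polynomial time there is an approximation scheme (Theorem 5.4). An error of $O(\log\log n)$ is achievable in polynomial time if and only if Directed Steiner Tree has a polynomial-time polylogarithmic approximation (Theorem 6.6).

For arbitrary lengths, the ratio $1+\varepsilon$ is achievable in quasi-polynomial time (Theorem 5.6). In polynomial time the ratio 3 is achievable, while $5/3-\varepsilon$ is not unless FPT = W[1] (Theorems 5.5 and 6.7).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 establishes the properties of hierarchies used later. The algorithms are in Section 5, the lower bounds in Section 6, and open questions in Section 7.

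## 2. Previous works

Hierarchies were introduced by Molnár [2]. Under a degree bound, their minimum cost is NP-hard to compute [1] and can be approximated within $B/(B-1)$ [3]. Singh and Zenklusen [4] study the variant in which each edge is used at most once. Hierarchies with end-to-end constraints, but without a degree bound, appear in [5]. To our knowledge, the radius of degree-constrained hierarchies has not been studied.

The closest delay problems do not allow unlimited copying. For degree-bounded spanning trees of minimum diameter in a metric, Könemann, Levin and Sinha [6] obtain the ratio $O(\sqrt{\log_B n})$. In the freeze-tag problem, branching occurs only at the first visit to a sleeping robot, and ratios below $5/3$ are NP-hard [7]. Telephone broadcast is NP-hard to approximate within $3-\varepsilon$ in unweighted graphs [8].

Our methods come from the Directed Steiner Tree (DST) problem, which asks for a cheapest arborescence connecting a root to given terminals in a digraph. On $N$ vertices it has a polynomial $O(N^\delta)$-approximation for every fixed $\delta>0$ [9].

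Section 5.1 uses the recursive greedy method of Chekuri and Pál [10], with balanced splitting of trees as in [11, 12, 13]. The closest result is that of Guo et al. [13], who approximate degree-bounded DST while exceeding the degrees by a factor $O(\log^2n)$. Here the degree bound holds exactly, and this factor is converted into a short delay.

The random groups of Section 6.2 follow the construction of Halperin and Krauthgamer [14] for Group Steiner Tree. We need to bound a number of signal copies instead of a cost, and we give a complete analysis for that purpose.

A recent preprint [15] reduces DST to degree-bounded arborescence and directed multicast problems, in the same spirit as Theorem 6.6. Another [16] announces superpolylogarithmic hardness for DST. Our proofs use neither.

## 3. Problem formulation

### 3.1. Rooted hierarchies

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and positive rational edge lengths $\ell$. Logarithms without a base are binary. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$, and factors polynomial in the input size are omitted from running times.

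**Definition 3.1.** A *hierarchy rooted at* $u\in V$ is a rooted tree whose nodes are labelled by vertices of $G$, such that the root has label $u$ and adjacent nodes have adjacent labels. A node labelled $v$ is an *occurrence* of $v$. The hierarchy *covers* the vertices that occur in it, and it is *spanning* if it covers $V$.

**Definition 3.2.** The path from the root to a node defines a walk in $G$. Its number of edges is the *depth* of the node, and its length is the *delay* of the node. The *radius* of a hierarchy is its largest delay.

**Definition 3.3.** A hierarchy is *feasible* if every node has degree at most $B$. It is *$k$-ary* if every node has at most $k$ children.

Every $k$-ary hierarchy is feasible. The root of a feasible hierarchy has at most $k+1$ children, so the hierarchy splits into at most two $k$-ary ones.

### 3.2. Degree-Constrained Minimum Radius Hierarchy problem

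**Definition 3.4.** Given $G$, $\ell$ and a source $r\in V$, the DCMRH problem asks for a feasible spanning hierarchy rooted at $r$ of minimum radius. This minimum is denoted by $\mathrm{OPT}$.

For example, join $r$ to all vertices of a path on $n-1$ vertices, with unit lengths. Every spanning tree of maximum degree at most $B$ has radius at least $(n-1)/(2B)$ from $r$. Proposition 4.2 gives a hierarchy of radius at most $\log_kn+3$.

## 4. Properties of hierarchies of small radius

**Proposition 4.1.** *A feasible hierarchy has at most $2k^t$ nodes of depth $t$, and at most $3k^t-2$ nodes of depth at most $t$.*

*Proof.* For $t\ge1$ there are at most $(k+1)k^{t-1}$ nodes of depth $t$. Sum these bounds and use $(k+1)/(k-1)\le3$. ∎

The next proposition is the exchange of time for capacity.

**Proposition 4.2.** *Let $u\in V$ and let $e$ be an edge at $u$.*

*(a) Given a walk with $p$ edges from $u$ to $v$ and $1\le m\le k^p$, there is a $k$-ary hierarchy with $m$ leaves, each an occurrence of $v$ reached along this walk.*

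*(b) Any $m$ $k$-ary hierarchies rooted at $u$ can be merged into one, increasing delays by at most $(\log_km+2)\ell(e)$. For $m=2$ the increase is $2\ell(e)$.*

*(c) Any $m$ vertices within distance $d$ of $u$ can be covered by a $k$-ary hierarchy rooted at $u$ of radius at most $d+(\log_km+2)\ell(e)$.*

*Proof.* For (a), take $m$ root-to-leaf paths of the complete $k$-ary tree of depth $p$, and label the levels by the successive vertices of the walk.

For (b), let $p$ be the least even integer with $k^p\ge m$. Apply (a) to the walk that crosses $e$ exactly $p$ times, and identify the leaves with the given roots.

For (c), apply (b) to $m$ shortest paths. ∎

A hierarchy that violates the degree bound can be repaired at a price given by a Kraft-type sum.

**Proposition 4.3.** *Let $F$ be any hierarchy and let $w(F)=\sum_{x\in F}k^{-\mathrm{depth}(x)}$. In polynomial time one can cover the labels of $F$ by at most $w(F)$ $k$-ary hierarchies, each with the same root label and no larger radius.*

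*Proof.* Put $m(x)=1$ for a leaf. For any other node put $m(x)=\lceil\sum_ym(y)/k\rceil$, where $y$ ranges over its children. Make $m(x)$ copies of $x$ and distribute the copies of its children among them, at most $k$ to each.

Since $m(x)\le1+\sum_ym(y)/k$, the root has at most $w(F)$ copies. Also, $m(x)$ is at most the number of leaves below $x$, so the construction has polynomial size. ∎

**Proposition 4.4.** *Some optimal hierarchy has at most $n$ leaves and at most $2n^2$ edges.*

*Proof.* In an optimal hierarchy, select one occurrence of each vertex, taking the root for $r$. Keep only the paths from the root to the selected nodes. The selected and branching nodes cut the resulting tree into at most $2n$ paths. In each path, keep the first edge and replace the remainder by a shortest path with the same end labels. Feasibility is preserved, the radius does not increase, and each path now has at most $n$ edges. ∎

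## 5. Approximate solution of the DCMRH problem

The main algorithm first covers the graph by $O(\log^2n)$ hierarchies of radius at most $\mathrm{OPT}$. It then merges them by Proposition 4.2.

### 5.1. First step: covering by few hierarchies

In this subsection the lengths are positive integers and $R$ is a positive integer.

A *state* is a triple $(v,t,j)$ with $v\in V$ and integers $0\le t\le R$ and $0\le j\le B$. It represents an occurrence of $v$ with delay $t$ and room for $j$ children.

A *derivation* is a rooted binary tree labelled by states, in which each internal node $(v,t,j)$ has the two children
$$(v,t,j-1)\qquad\text{and}\qquad(w,t+\ell(vw),k)$$
for some edge $vw$. Its *size* is its number of internal nodes. We write $V(P)$ for the set of vertices appearing in a derivation $P$.

Contracting the edges to first children turns a derivation from $(v,t,j)$ into a hierarchy rooted at $v$. This hierarchy has radius at most $R-t$, at most $j$ children at the root, and at most $k$ children at every other node. Every such hierarchy arises in this way, and its number of edges equals the size of the derivation.

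For a state $\sigma$ and a list $L$ of states, a *$(\sigma,L)$-derivation* has root state $\sigma$ and distinct marked leaves, one carrying each entry of $L$. For $C\subseteq V$, put $f_C(P)=|V(P)\setminus C|$.

The procedure $\mathrm{Grow}(\sigma,L,C,i)$ forms the following candidates.

1. Every $(\sigma,L)$-derivation of size at most one is a candidate.
2. If $i\ge1$, then for every state $\tau$ and every division of $L$ into two lists $L_1,L_2$, it computes
$$P_1=\mathrm{Grow}(\sigma,L_1+\tau,C,i-1),\qquad P_2=\mathrm{Grow}(\tau,L_2,C\cup V(P_1),i-1).$$
If both calls succeed, attaching $P_2$ at the leaf of $P_1$ marked for $\tau$ gives a candidate.

It returns a candidate maximizing $f_C$, and fails if there is none.

**Lemma 5.1.** *If a $(\sigma,L)$-derivation $P^*$ has size at most $(4/3)^i$, then $\mathrm{Grow}(\sigma,L,C,i)$ returns a derivation $P$ with $f_C(P)\ge f_C(P^*)/(i+1)$.*

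*Proof.* We use induction on $i$. If $P^*$ has size at most one, it is a candidate.

Otherwise its $s\ge2$ internal nodes form a tree of maximum degree at most three. Cut the edge joining a centroid to its largest branch. Both parts have size at most $\lfloor(2s+1)/3\rfloor\le3s/4$. This splits $P^*$ into an upper derivation $P_1^*$ and a lower derivation $P_2^*$, and determines $\tau,L_1,L_2$.

For this choice both recursive calls succeed. Let $P'$ be the resulting candidate and let $C_1=C\cup V(P_1)$. Then
$$
\begin{aligned}
f_C(P^*)&\le f_C(P_1^*)+f_{C_1}(P_2^*)+f_C(P_1)\\
&\le i\,f_C(P_1)+i\,f_{C_1}(P_2)+f_C(P_1)\le(i+1)f_C(P').\qquad∎
\end{aligned}
$$

Put $i_0=\lceil\log_{4/3}(2n^2)\rceil$ and $J=\lceil(i_0+2)\ln n\rceil+1=O(\log^2n)$.

**Lemma 5.2.** *Given $X\subseteq V$ and states $\sigma_1,\dots,\sigma_m$, one can compute $J$ derivations from each $\sigma_a$, in time $m(nR)^{O(\log n)}$, with the following guarantee. If $X$ is covered by derivations $P_1^*,\dots,P_m^*$ of size at most $2n^2$, where $P_a^*$ starts from $\sigma_a$, then the computed derivations cover $X$.*

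*Proof.* Start with $C=V\setminus X$. In one round, for $a=1,\dots,m$, compute $\mathrm{Grow}(\sigma_a,\emptyset,C,i_0)$ and add its vertices to $C$.

Let $C_0$ and $C_1$ be the sets before and after a round. By Lemma 5.1,
$$|C_1\setminus C_0|\ge\frac1{i_0+1}\sum_a|V(P_a^*)\setminus C_1|\ge\frac{|V\setminus C_1|}{i_0+1}.$$
Each round therefore multiplies the number of uncovered vertices by at most $1-1/(i_0+2)$. After $J$ rounds none remains.

There are $O(nR)$ states, and the lists have at most $i_0$ entries. Each call thus makes $(nR)^{O(1)}$ direct recursive calls, and the recursion has depth $i_0$. The returned derivations have size at most $2^{i_0}=n^{O(1)}$. ∎

### 5.2. Second step: merging, for unit lengths

**Theorem 5.3.** *For unit lengths, a feasible spanning hierarchy of radius at most $\mathrm{OPT}+2\log_k\log n+O(1)$ can be computed in time $n^{O(\log n)}$.*

*Proof.* For $R=1,2,\dots$, apply Lemma 5.2 with $X=V$ and the single state $(r,0,B)$. Stop when $V$ is covered. By Proposition 4.4 this happens for some $R\le\mathrm{OPT}$, and $\mathrm{OPT}=O(n)$ by Proposition 4.2(c).

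Split the $J$ hierarchies into at most $2J$ $k$-ary ones and merge them. The radius is at most $\mathrm{OPT}+\log_k(2J)+2$. ∎

In polynomial time, the first step can be replaced by an algorithm for DST.

**Theorem 5.4.** *Suppose that DST on $N$ vertices has a polynomial $\alpha(N)$-approximation, with $\alpha$ nondecreasing. Then DCMRH with unit lengths has a polynomial algorithm with additive error*
$$\log_k\alpha(O(n^2))+\log_k\log n+O(1).$$
*In particular, it has a polynomial-time approximation scheme.*

*Proof.* Try all $O(n)$ possible values $R$ of the optimum, and consider $R=\mathrm{OPT}$. Form a digraph with vertices $(v,t)$ for $0\le t\le R$ and root $(r,0)$. For adjacent $u,v$, add an arc from $(u,t-1)$ to $(v,t)$ of cost $k^{-t}$. For each $v$, add a terminal reached from every $(v,t)$ at cost zero.

The hierarchy of Proposition 4.4 has at most $\min(2k^t,n)$ nodes of depth $t$. Its image connects the root to all terminals at cost at most
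$$\sum_{t\ge1}\min(2k^t,n)\,k^{-t}\le2\log_kn+2.$$
An $\alpha$-approximate arborescence, with its terminals removed, is a spanning hierarchy $F$ of radius at most $R$. It satisfies $w(F)\le1+\alpha(2\log_kn+2)$. Propositions 4.3 and 4.2(b) now give the stated error.

By [9], for every fixed $\delta>0$ the error can be made at most $\delta\log_kn$ for all large $n$. Proposition 4.1 gives $\log_kn\le\mathrm{OPT}+2\le3\,\mathrm{OPT}$, so the ratio is at most $1+3\delta$. Instances of bounded size are solved by enumeration. ∎

### 5.3. Arbitrary lengths

**Theorem 5.5.** *DCMRH has a polynomial 3-approximation.*

*Proof.* Let $p$ be the least integer with $k^{2p}\ge n$. If an optimal hierarchy has maximum depth $d$, then $n\le3k^d-2\le k^{2d}$, so $d\ge p$. A shortest walk with exactly $p$ edges from $r$ therefore has length at most $\mathrm{OPT}$. It can be found by dynamic programming.

Follow this walk and then its reverse. Proposition 4.2(a) gives $n$ occurrences of $r$ with delay at most $2\,\mathrm{OPT}$. Extend each by a shortest path to a different vertex. These paths have length at most $\mathrm{OPT}$. ∎

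Merging at the source is too slow if all its edges are long. The next algorithm merges at the first short edge that each branch meets.

**Theorem 5.6.** *For every fixed $\varepsilon\in(0,1)$, DCMRH has a $(1+\varepsilon)$-approximation running in time $n^{(\log n)^{O(1/\varepsilon)}}$.*

*Proof.* By Theorem 5.5, trying $O(1/\varepsilon)$ values gives a number $\rho$ with $\mathrm{OPT}\le\rho\le(1+\varepsilon)\mathrm{OPT}$. Put $p=\lceil\log_k(2J)\rceil+2$. Call a vertex, and each of its occurrences, *fast* if it has an incident edge of length at most $\varepsilon\rho/p$.

Let $H^*$ be the hierarchy of Proposition 4.4. Its *top* consists of the nodes with no fast proper ancestor. Every edge of the top is longer than $\varepsilon\rho/p$, so the top has depth at most $p/\varepsilon$. It therefore has at most $3k^{p/\varepsilon}=(\log n)^{O(1/\varepsilon)}$ nodes. We enumerate all possible tops and consider the correct one. Its fast nodes are leaves of the top. The subtrees of $H^*$ below them cover the set $X$ of vertices that the top misses.

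Put $\eta=\varepsilon\rho/(2n^2)$ and $\ell'(e)=\lceil\ell(e)/\eta\rceil$. Under $\ell'$, the radius of $H^*$ is at most $R=\lfloor\rho/\eta\rfloor+2n^2$. Give each fast node of the top the state formed by its label, its $\ell'$-delay and the capacity $k$, or $B$ if it is the root. Apply Lemma 5.2 to these states and to $X$.

Each fast node receives at most $2J$ $k$-ary hierarchies. Merge them along a short edge at its label, at an extra delay of at most $\varepsilon\rho$. A path from the root passes through at most one merge. The result is feasible and spanning, with radius at most $\eta R+\varepsilon\rho\le(1+2\varepsilon)\rho$.

Return the best feasible spanning hierarchy found over all guesses, and rescale $\varepsilon$. ∎

## 6. Limits of approximation

Lengths are unit in Sections 6.1 to 6.3.

### 6.1. Two constructions

The first construction makes the radius depend only on a chosen set of terminals.

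**Lemma 6.1.** *Let $G_1$ be a graph in which every vertex is within distance $D_1$ of the source. Let $K$ be a set of vertices at distance exactly $D_1$. Form $G$ by attaching to each vertex of $K$ a pendant path with $q=\lceil\log_k|V(G_1)|\rceil+2$ edges, and put $D=D_1+q$.*

*(a) If a $k$-ary hierarchy of radius $D_1$ from the source covers $K$, then $\mathrm{OPT}(G)\le D+2$.*

*(b) In a spanning hierarchy of $G$ of radius at most $D+s$, every vertex of $K$ occurs at depth at most $D_1+s$.*

*Proof.* In (a), the occurrences of vertices of $K$ are leaves, so they can be extended along the pendant paths. A second hierarchy of radius at most $D$ covers $G_1$, by Proposition 4.2(c). Merge the two.

For (b), a walk to the end of a pendant path visits its point of attachment at least $q$ steps earlier. ∎

Now let $\mathcal T$ be a rooted tree whose leaves all have depth $h$, and let $a\ge1$ be an integer. A *group* is a nonempty set of leaves. A *supply* is a function $j$ from the nodes of $\mathcal T$ to the nonnegative integers such that
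$$\sum_{u'\text{ child of }u}j(u')\le k^aj(u)\qquad\text{for every internal node }u.$$
Its *value* is $j(\text{root})$. It *meets* a group if it is positive on some leaf of that group.

**Lemma 6.2.** *Given $\mathcal T$, $g$ groups and integers $a,s\ge1$, one can construct an instance of DCMRH and an integer $D$, in time polynomial in $|\mathcal T|,g,a,s$, with the following properties.*

*(a) If a subtree containing the root, with at most $k^a$ children per node, intersects every group, then $\mathrm{OPT}\le D+2$.*

*(b) From a feasible spanning hierarchy of radius at most $D+s$, one can compute a supply of value at most $k^{s+1}$ that meets every group.*

*Proof.* Put $b=s+1+\lceil\log_kg\rceil$. For each internal node $u$, replace the edges to its children by a path with $a-1$ edges from $u$ to a *hub*, and join the hub to all children of $u$. To each leaf attach a *tail* with $b$ edges. Call the resulting tree $G_0$. Its root is the source.

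For each group create a terminal. Join it to the end of the tail of each of its leaves by a separate path with $b$ edges. All terminals are at distance $D_1=ha+2b$ from the source, and no vertex is farther. Apply Lemma 6.1.

(a) One occurrence of $u$ produces $k^{a-1}$ occurrences of its hub, and hence reaches any $k^a$ children in $a$ steps. One occurrence of a leaf produces $g$ occurrences of the end of its tail, and hence reaches all of its groups. Following the given subtree, we cover all terminals at depth $D_1$. Lemma 6.1(a) applies.

(b) For a node $u$ of depth $i$ in $\mathcal T$, let $j(u)$ count the nodes of the hierarchy that have depth $ia+s$ and whose label lies in the subtree of $G_0$ rooted at $u$. Since $s<b$, the walks to these nodes stay in $G_0$. The value of $j$ is at most $2k^s\le k^{s+1}$.

If a node is counted for a child of $u$, then its ancestor $a$ steps earlier is counted for $u$. That ancestor is not the root, so it has at most $k^a$ descendants $a$ levels below it. Thus $j$ is a supply.

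Finally, each terminal is reached by a walk with between $D_1$ and $D_1+s$ edges. After $ha+s$ steps, this walk is at a vertex of $G_0$ within distance $2b$ of the terminal. Such a vertex is a leaf of the corresponding group or lies on the tail of one. Hence $j$ meets the group. ∎

### 6.2. Optimality of the constant 2

A *Label Cover* instance consists of a bipartite graph with sides $X,Y$, a label set $\Sigma$, and a map $\pi_{xy}:\Sigma\to\Sigma$ for each edge $xy$. A labelling $\lambda$ satisfies $xy$ if $\pi_{xy}(\lambda(x))=\lambda(y)$.

We use the following standard consequence of the PCP theorem and parallel repetition [17, 18]. A 3-CNF formula of size $\nu$ and a number $\gamma\in(0,1/2)$ can be transformed, in time $\nu^{O(\log(1/\gamma))}$, into a Label Cover instance on a biregular graph. If the formula is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than a fraction $\gamma$ of them.

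Replacing each vertex of $X$ by $|Y|$ twins, and each vertex of $Y$ by $|X|$ twins, makes the graph regular. Neither this nor taking disjoint copies changes the largest satisfiable fraction.

Let $h$ be a power of $k$, and put
$$\eta=\frac1{24h^2},\qquad\gamma=\frac{\eta^3}{128h^4}.$$
Suppose the regular instance has $M_0$ vertices. Choose the least $a$ with $k^a\ge2M_0/\eta$, and take $\lfloor k^a/M_0\rfloor$ disjoint copies. The resulting number $M$ of vertices satisfies
$$M\le k^a\le(1+\eta)M.\tag{1}$$

Let $\mathcal T$ be the tree of depth $h$ in which the children of every internal node are indexed by $(X\cup Y)\times\Sigma$.

A *random group* is drawn as follows. Each internal node independently chooses a uniform edge $xy$ and a uniform subset $Z\subseteq\Sigma$. It *opens* its children $(x,\alpha)$ with $\pi_{xy}(\alpha)\in Z$, and its children $(y,\beta)$ with $\beta\notin Z$. The group consists of the leaves reached from the root through open children. Every internal node opens some child, so the group is nonempty.

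Suppose that $\lambda$ satisfies all edges. Then each internal node opens one of $(x,\lambda(x))$ and $(y,\lambda(y))$. The subtree that uses only the $M$ children of the form $(z,\lambda(z))$ therefore intersects every possible group.

**Lemma 6.3.** *If the formula is unsatisfiable, every supply of value at most $h^2$ misses a random group with probability at least $e^{-13h}$.*

*Proof.* Fix such a supply $j$. Define $U(u)\in[0,\infty]$ so that $e^{-U(u)}$ is the probability that no leaf of positive supply is reached from $u$ through open children. If $j(u)=0$, then $U(u)=0$. Put
$$\varphi(z)=-\ln\frac{1+e^{-z}}2,\qquad\varphi(\infty)=\ln2.$$
This function is increasing and concave, with $\varphi(0)=0$, and hence subadditive. Its derivative is at most $1/2$. For $0\le w\le1$,
$$\varphi(2w)=w-\ln\cosh w\le w-w^2/3.\tag{2}$$

Let $w_i=6/(i+6)$. We prove by induction on the height $i$ of $u$ above the leaves that
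$$\varphi(U(u))\le w_i\,j(u).\tag{3}$$
This is immediate if $j(u)=0$. It also holds if $i=0$ and $j(u)\ge1$, or if $j(u)>h^2$, since the right side then exceeds $\ln2$. So assume $i\ge1$ and $1\le j(u)\le h^2$, and write $w=w_{i-1}$.

For $z\in X\cup Y$, let $j_z$ be the total supply of the children $(z,\cdot)$ of $u$. Regularity and (1) give, for a uniform edge $xy$,
$$\mathbb E[j_x+j_y]\le2(1+\eta)j(u)\le4h^2.\tag{4}$$

*Few edges are matched.* Call $xy$ *matched* if two children $(x,\alpha)$ and $(y,\beta)$ of positive supply satisfy $\pi_{xy}(\alpha)=\beta$. By (4) and Markov's inequality, at most a fraction $\eta/2$ of the edges have $j_x+j_y>8h^2/\eta$.

Label each $z$ uniformly among the at most $j_z$ labels of positive supply, or arbitrarily if there is none. A matched edge with $j_x+j_y\le8h^2/\eta$ is satisfied with probability at least $(\eta/(8h^2))^2$. These edges therefore form a fraction at most $\gamma(8h^2/\eta)^2=\eta/2$. Altogether, at most a fraction $\eta$ of the edges are matched.

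*Unmatched edges.* Suppose that $u$ chooses an unmatched edge $xy$. Put a child $(x,\alpha)$ of positive supply in the class $\pi_{xy}(\alpha)$, and a child $(y,\beta)$ of positive supply in the class $\beta$. No class contains children of both kinds. Each class is thus opened as a whole with probability $1/2$, independently of the others.

By subadditivity and induction, the conditional probability of reaching no leaf of positive supply is
$$\exp\Big(-\sum_{\text{classes }C}\varphi\Big(\sum_{u'\in C}U(u')\Big)\Big)\ge e^{-w(j_x+j_y)}.$$
Jensen's inequality over the unmatched edges, together with (4), gives
$$e^{-U(u)}\ge(1-\eta)\exp\Big(-2w\,\frac{1+\eta}{1-\eta}\,j(u)\Big).$$
We have $-\ln(1-\eta)\le2\eta$ and $(1+\eta)/(1-\eta)\le1+3\eta$. Since $w\le1\le j(u)$, it follows that
$$U(u)\le(2w+8\eta)\,j(u).\tag{5}$$

*Closing the induction.* Since $w\ge1/h$, we have $4\eta\le w^2/6$. As $j(u)$ is an integer, subadditivity and (2) give
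$$\frac{\varphi(U(u))}{j(u)}\le\varphi(2w+8\eta)\le w-\frac{w^2}3+4\eta\le w-\frac{w^2}6=\frac{6(i+4)}{(i+5)^2}\le w_i.$$
This proves (3).

If the root has positive supply, (5) gives $U(\text{root})\le(12/(h+5)+8\eta)h^2\le13h$. Otherwise $U(\text{root})=0$. ∎

**Theorem 6.4.** *Let $\varepsilon\in(0,1)$. Unless every problem in NP has a bounded-error randomized quasi-polynomial algorithm, no quasi-polynomial algorithm solves DCMRH with unit lengths within additive error $(2-\varepsilon)\log_k\log n$.*

*Proof.* Fix $A>4/\varepsilon$, and let $h$ be the least power of $k$ that is at least $(\log\nu)^A$. Let $N$ be the number of leaves of $\mathcal T$. Draw $g=(N+1)2^{19h}$ independent random groups, and apply Lemma 6.2 with $s=2\log_kh-1$.

If the formula is satisfiable, then $\mathrm{OPT}\le D+2$.

Suppose it is not. Whether a supply meets a group depends only on its set of positive leaves, and there are at most $2^N$ such sets. By Lemma 6.3, the probability that some supply of value at most $h^2=k^{s+1}$ meets all groups is at most
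$$2^N\exp(-g\,e^{-13h})\le2^Ne^{-N-1}<\tfrac13.$$
So $\mathrm{OPT}>D+s$ with probability at least $2/3$. An additive error of at most $s-2$ therefore distinguishes the two cases.

The instance has $\log n=O(h\log h\log\nu)$. Its size is quasi-polynomial in $\nu$, and $\log n\le h^{1+2/A}$ for large $\nu$. Since $(2-\varepsilon)(1+2/A)<2$, we have $(2-\varepsilon)\log_k\log n\le s-2$ for large $\nu$. ∎

### 6.3. Polynomial time

Half of this lower bound needs only P ≠ NP.

**Proposition 6.5.** *There is a constant $C$ such that, unless P = NP, no polynomial algorithm solves all sufficiently large unit-length instances within additive error $\log_k\log n-C$.*

*Proof.* Set Cover instances of size $\nu$ are NP-hard to approximate within $c\log\nu$, for some $c>0$ [19]. Apply Lemma 6.2 with $h=1$, one leaf per set and one group per element. By enumeration, we may take the least $a\ge1$ for which $k^a$ is at least the optimal cover size.

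For $s\le\log\nu$, the graph has at most $\nu^d$ vertices, where $d$ is a constant. Choose $s=\lfloor\log_k(d\log\nu)-C\rfloor+2$. The assumed algorithm yields a cover by at most $k^{a+s+1}$ sets. Its ratio is at most $k^{s+2}\le k^{4-C}d\log\nu$, which is below $c\log\nu$ for large $C$. ∎

**Theorem 6.6.** *DCMRH with unit lengths has a polynomial algorithm with additive error $O(\log\log n)$ if and only if DST has a polynomial algorithm whose ratio is polylogarithmic in the number of vertices.*

*Proof.* Theorem 5.4 gives one direction. For the other, take a DST instance with $\nu$ vertices, root $r$, terminal set $K$ and positive optimum. We may assume that $\nu$ is large. By trying polynomially many scalings, we may also assume that an optimal arborescence $S$ has cost in $(1/2,1]$.

*Construction.* Let $s=O(\log\log\nu)$ be an integer bound on the additive error for graphs with at most $\nu^3$ vertices. Put
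$$a=s+3,\qquad h=\lceil(\log_k\nu)/a\rceil,\qquad p=\lceil\log_k(1+2hk^a)\rceil.$$
Layer $0$ consists of $r$, layers $1,\dots,h-1$ are copies of the vertex set, and layer $h$ is a copy of $K$. Join $(u,i)$ to $(v,i+1)$ by a separate undirected path with $a$ edges, called a *link*, whenever the directed distance from $u$ to $v$ is at most $k^{-ia}$. Delete everything that cannot be reached from $(r,0)$ by following links forward. Join a new source to $(r,0)$ by a path with $p$ edges. Apply Lemma 6.1 to layer $h$, with $D_1=p+ha$. The resulting graph has at most $\nu^3$ vertices.

*A hierarchy from $S$.* For every $\delta>0$, one can select at most $1+1/\delta$ vertices of $S$ so that each vertex has a selected ancestor, possibly itself, within distance $\delta$. To do so, take a remaining vertex farthest from $r$ in $S$, select its highest ancestor within distance $\delta$, delete that ancestor's subtree, and repeat. Every selection other than $r$ deletes arcs of total cost more than $\delta$, counting the entering arc.

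Let $N_i$ be such a selection for $\delta=k^{-ia}$ when $0<i<h$. Put $N_0=\{r\}$ and $N_h=K$. Then $|N_i|\le2k^{ia}$, and each vertex of $N_{i+1}$ is linked to a vertex of $N_i$. Choosing one such link for each gives a hierarchy $F$ rooted at $(r,0)$, with
$$w(F)\le1+\sum_{i<h}|N_{i+1}|\,k^{-ia}\le1+2hk^a\le k^p.$$
By Propositions 4.3 and 4.2(a), a $k$-ary hierarchy from the source covers layer $h$ at depth $D_1$. By Lemma 6.1, the assumed algorithm returns a hierarchy that reaches each terminal within $D_1+a-1$ steps.

*A Steiner tree from the hierarchy.* Choose one such walk for each terminal. It has too little slack to traverse a whole link backwards. It therefore visits exactly one vertex $(v_i,i)$ in each layer, and consecutive ones are linked.

For $i<h$, after $p+ia+a-1$ steps the walk is at $(v_i,i)$ or in the interior of a link leaving it. So $v_i$ is determined by a node of that depth. By Proposition 4.1, the chosen walks use at most $2k^{p+ia+a}$ vertices of layer $i$. This bound also holds for $i=h$, since $|K|\le k^{ha}$.

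Connect each used vertex of layer $i\ge1$ to a used predecessor by a directed path of cost at most $k^{-(i-1)a}$. This connects $r$ to all terminals at cost at most $2hk^{p+2a}=(\log\nu)^{O(1)}$. ∎

### 6.4. Arbitrary lengths

We use a theorem of Karthik, Laekhanukit and Manurangsi [20]. Unless FPT = W[1], there are no computable functions $F,T$ with the following property: given $m$ and a graph with a dominating set of size $m$, one can find a dominating set of size at most $F(m)$ in time $T(m)$ times a polynomial.

**Theorem 6.7.** *Unless FPT = W[1], DCMRH with arbitrary lengths has no polynomial $(5/3-\varepsilon)$-approximation for any fixed $\varepsilon>0$.*

*Proof.* Let $\Gamma$ be a graph with a dominating set of size $m$, and put $W=\lceil(m+2)/\varepsilon\rceil$. Construct $G$ as follows.

- Join the source to a hub by a path of $m$ unit edges.
- For each vertex $x$ of $\Gamma$, create a *relay* $f_x$, joined to the hub by an edge of length $W$.
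- For each vertex $y$ of $\Gamma$, create a *client* $c_y$. Join it to $f_x$ by an edge of length $2W$ whenever $x$ equals or is adjacent to $y$.
- Give each relay a pendant edge of length $1/(\lceil\log n\rceil+2)$, where $n$ is the final number of vertices.

The initial path produces $m$ occurrences of the hub, which reach the relays of a dominating set with delay $m+W$. Every vertex off the initial path is within distance $2W+1$ of one of these relays. Proposition 4.2(c), applied with the pendant edges, gives
$$\mathrm{OPT}\le3W+m+2\le(3+\varepsilon)W.$$
A $(5/3-\varepsilon)$-approximation therefore has radius less than $5W$.

For each client $c_y$, choose an occurrence in this hierarchy, and let $f_x$ be the first relay on its walk. That relay is reached with delay at least $W$. It is at distance at least $4W$ from every client not adjacent to it. Hence $x$ dominates $y$.

Before its first relay, the walk uses only unit edges, so this occurrence of $f_x$ has depth less than $5W$. By Proposition 4.1, at most $3k^{5W}$ different vertices $x$ arise. They form a dominating set whose size is bounded by a computable function of $m$, which contradicts [20]. ∎

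## 7. Conclusion and future works

With unit lengths, a degree-constrained hierarchy can multiply the number of signal copies by $J$ at a delay of about $\log_{B-1}J$. Multiplicative losses in covering problems thus become additive losses in the radius. For every fixed $B\ge3$, the best additive error in quasi-polynomial time is $(2+o(1))\log_{B-1}\log n$, unless NP has randomized quasi-polynomial algorithms. With arbitrary lengths, there is a quasi-polynomial approximation scheme, but no polynomial one unless FPT = W[1].

Two gaps remain in polynomial time. For arbitrary lengths, we have only located the best ratio between $5/3$ and $3$. For unit lengths, our additive error is $\delta\log n$ for any fixed $\delta>0$, and Theorem 6.6 ties an improvement to $O(\log\log n)$ to the approximability of DST. It would also be useful to control the radius and the cost objective of [1] at the same time.
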